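# Which Primary Calendars Make Strategy Hard? A Dichotomy for Parties on a Line

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the order in which parties hold their primaries affects the difficulty of voting strategically. We consider first-past-the-post elections with fixed tie-breaking, in which strategic voters vote at no cost in the primaries open to them, and all other voters have single-peaked preferences aligned with a left–right order of the parties. The task is to decide whether a given voter can guarantee an acceptable winner.

We show that its complexity is governed by one number, the *width* $\omega$ of the calendar. A recursively enumerable class of calendars admits a polynomial-time algorithm if and only if its width is bounded, assuming FPT ≠ W[2]. For each fixed calendar with $\omega\ge7$, the optimal exponent of the running time lies between $\omega-4$ and $\omega+4$, assuming SETH. With unrestricted calendars the problem is PSPACE-complete, even for parties of bounded size. These lower bounds hold for parties occupying disjoint intervals of the real line, where the standard one-shot nomination problems are polynomial. In contrast, a voter who only wants her own party to win has a polynomial-time algorithm whenever that party and its neighbours vote first.

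**Keywords:** Computational social choice; Primary elections; Single-peaked preferences; Dichotomy theorems; PSPACE-completeness

## 1 Introduction

Parties that choose their nominees by primary need not do so on the same day. Before the French presidential election of 2017, the Greens voted first, the right followed in November 2016, and the Socialists in January 2017. Each primary electorate knew whom the earlier ones had chosen, and hence how much of the political spectrum was still free. Such a season orders the parties twice, once by ideology and once by date.

Cleveland, de Keijzer and Polukarov [6] recently modelled sequential primaries as a game. They proved that deciding whether a voter can guarantee a given utility is PSPACE-complete, and suggested that such hardness may shield elections from manipulation. Their hardness result imposes no ideological order, so all calendars are the same up to renaming the parties. Once the parties stand on a line, calendars differ, and we can ask *which of them provide the shield*.

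One might expect that none does, since possible, necessary and equilibrium winners can all be found in polynomial time in this domain [10, 11]. One might instead expect that every long calendar does, since each primary contributes a quantifier. Neither is the case.

To state the answer, follow the season day by day, and cut the line between two neighbouring parties as soon as both have nominated. The *width* of the calendar is the largest number of nominees that ever lie in one uncut piece.

**Our contribution.** We work with cost-free voting and party-aligned single-peaked electorates, as defined in Section 3.

- We solve the problem in polynomial time on calendars of bounded width (Theorem 4). No other recursively enumerable class of calendars is tractable unless FPT = W[2] (Theorem 7).
- Under SETH, we determine the exponent of every fixed calendar of width at least 7 to within an additive 4 (Theorem 8).
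- We prove a second dichotomy for a voter loyal to one party, other than the two outermost (Theorem 9). Postponing a single primary can take her problem from polynomial time to PSPACE-complete (Corollary 10).
- We show that almost every calendar on $p$ parties can encode all quantified DNF formulas with about $p^{1/3}$ variables (Corollary 11). With unrestricted calendars, PSPACE-completeness persists for parties of constant size (Theorem 12).

The proofs also locate the source of the difficulty. Keeping all nominees below *fixed* vote quotas is easy on every calendar (Proposition 3). Winning is harder because the relevant quota, the winner's own score, may be set late in the season.

**Complexity overview.** We use two standard hypotheses. FPT ≠ W[2] says that dominating sets of size $\ell$ in $N$-vertex graphs cannot be detected in time $f(\ell)N^{O(1)}$ for any computable $f$ [8]. The Strong Exponential Time Hypothesis (SETH) says that there is no $\delta>0$ such that, for every $k$, $k$-SAT on $\nu$ variables can be solved in time $O(2^{(1-\delta)\nu})$ [15]. Our algorithms and PSPACE-completeness results need neither hypothesis.

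## 2 Related Work

The game and the decision problem come from Cleveland et al. [6], whose reduction uses unrestricted preference lists. Borodin et al. [3] study primaries in metric spaces from the standpoint of distortion.

Faliszewski et al. [10] introduced the Possible and Necessary President problems, which ask whether a party wins under some or all nominations. Both are polynomial for single-peaked voters when each party is contiguous on the axis. Faliszewski et al. [11] introduced the larger party-aligned single-peaked domain. They extended these algorithms to it and gave one for Nash equilibria. Like theirs, our algorithms use the fact that a nominee competes for votes only with her two neighbours. Other nomination games are studied in [4, 7, 13]. In all these games the parties nominate simultaneously.

PSPACE-completeness is also known for some elections in which candidates [14] or voters [9] arrive in sequence. We know of no earlier classification of nomination orders by complexity.

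In logic, Chen and Dalmau [5], extending Grohe [12], classified the combinations of a constraint graph and a quantifier prefix that make quantified constraint satisfaction tractable. Our dichotomy follows their form, and our width is similar in spirit to theirs. Their lower bounds allow arbitrary constraint relations, so they do not apply to vote counts. Proposition 3 shows that this distinction matters: its constraints involve three consecutive parties, yet it is polynomial for every prefix. Theorem 12 uses the theorem of Atserias and Oliva [1] on formulas of bounded pathwidth. Theorem 8 uses Williams's technique of splitting the variables into groups [17].

## 3 Preliminaries

Write $[p]=\{1,\dots,p\}$ and $\langle D\rangle=\{0,\dots,D-1\}$. The parties $1,\dots,p$ are numbered from left to right. They have disjoint nonempty candidate sets $A_1,\dots,A_p$, with union $A$. Put $m=|A|$ and $\mu=\max_k|A_k|$.

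### 3.1 Voting Framework

A *calendar* is a permutation $d$ of $[p]$. On day $d(k)$, party $k$ holds its primary, and its nominee $c_k\in A_k$ is announced. After day $p$, the nominees contest the general election (GE). Every contest uses first-past-the-post with one fixed tie-breaking list.

There are $n$ *environment voters*, listed individually. Each has fixed primary ballots and a strict ranking of $A$, and supports her favourite nominee in the GE.

The *strategic voters* are a distinguished voter $i^\star$ and $q\ge0$ opponents. Each may vote in a specified set of primaries and in the GE, and may always abstain. Voting is free. Strategies are pure and may depend on the nominees announced so far.

Given a utility function $u$ for $i^\star$ and a threshold $U$, call a candidate $a$ *acceptable* if $u(a)\ge U$. We measure an instance by $X=n+m+q$.

**Definition 1 (SeqDS-≥U [6]).** Decide whether $i^\star$ has a strategy under which the GE winner is acceptable, whatever strategies the opponents use.

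An instance is *aligned* if every environment voter is single-peaked on some axis that lists $A_1$ first, then $A_2$, and so on. The order within a party may depend on the voter. This is the party-aligned single-peaked domain of [11].

An instance is *spatial* if the following hold:

- the candidates, the environment voters and $i^\star$ are points of $\mathbb R$;
- each $A_k$ lies entirely to the left of $A_{k+1}$;
- environment voters rank candidates by distance, and $u(a)$ is minus the distance from $i^\star$ to $a$.

Spatial instances are aligned. All instances below are aligned.

For $1\le k<p$, let $M_k=M_k(c_k,c_{k+1})$ be the number of environment voters who prefer $c_k$ to $c_{k+1}$. Put $M_0=0$ and $M_p=n$. By single-peakedness, a voter prefers $c_k$ to $c_{k+1}$ exactly when her favourite nominee is among $c_1,\dots,c_k$. Hence the *score* of party $k$, its number of GE votes from environment voters, is

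$$s_k=M_k-M_{k-1}.\tag{1}$$

### 3.2 The Width of a Calendar

Party $k$ is *decided* after day $t\in\{0,\dots,p\}$ if $d(k)\le t$. Cut $[p]$ between $k$ and $k+1$ whenever both are decided. The resulting intervals are the *$t$-blocks*. No two decided parties within a block are adjacent, and the parties immediately outside a block are decided.

**Definition 2 (Width).** Let $\omega(d,w)$ be the maximum, over all $t$, of the number of decided parties in the $t$-block containing party $w$. The *width* of $d$ is $\omega(d)=\max_w\omega(d,w)$.

#### Toy Example: Seven Parties

| Order of the primaries | $\omega(d)$ | $\omega(d,2)$ |
|---|---|---|
| 1, 2, 3, 4, 5, 6, 7 | 1 | 1 |
| 1, 7, 2, 6, 3, 5, 4 | 2 | 2 |
| 1, 3, 2, 5, 7, 4, 6 | 3 | 2 |
| 1, 3, 5, 7, 4, 6, 2 | 4 | 4 |

In the third calendar, the blocks after day 5 are $\{1\}$, $\{2\}$ and $\{3,\dots,7\}$. The last of these has three decided parties. In the fourth calendar, the line is still uncut after day 4.

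### 3.3 Game Values

Let $S_k(b)$ be the set of nominees that the opponents can produce in primary $k$ when $i^\star$ casts the admissible ballot $b$, possibly an abstention. This set is easy to compute: $a\in S_k(b)$ exactly when $a$ wins with the support of all eligible opponents.

For a function $F$ of the nominees with values in a totally ordered set, define

$$\Phi_kF=\max_b\ \min_{c_k\in S_k(b)}F.$$

Put $\mathrm{val}_pF=F$, and $\mathrm{val}_{t-1}F=\Phi_k\,\mathrm{val}_tF$ where $d(k)=t$. Thus $\mathrm{val}_tF$ is a function of the nominees decided after day $t$.

**Lemma 1 (Independent games).**

1. *If $\varphi$ is nondecreasing, then $\mathrm{val}_t\,\varphi(F)=\varphi(\mathrm{val}_tF)$.*
2. *Let $*$ be a binary operation that is nondecreasing in each argument. If no party undecided after day $t$ influences both $F$ and $G$, then $\mathrm{val}_t(F*G)=\mathrm{val}_tF*\mathrm{val}_tG$.*

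*Proof.* Finite maxima and minima commute with nondecreasing maps, which gives (1).

For (2), use downward induction on $t$. Applying an operator $\Phi_k$ creates no new dependence on a nominee. So when $\Phi_k$ is applied, one of the two operands does not depend on $c_k$. Combining with that operand is a nondecreasing map, and $\Phi_k$ commutes with it. ∎

We now express the GE through such an operation. Let $\tau:A\to[m]$ be the tie-breaking rank, with larger values winning ties. Define

$$z_k=\begin{cases}(m+1)(s_k+1)+\tau(c_k)&\text{if $c_k$ is acceptable,}\\ -\bigl((m+1)(s_k+q)+\tau(c_k)\bigr)&\text{otherwise.}\end{cases}$$

Let $x\oplus y$ be whichever of $x,y$ has the larger absolute value, or the smaller of the two if $|x|=|y|$. This operation is associative and commutative. It is also nondecreasing in each argument. Indeed, for fixed $y$, it equals $x$ when $|x|>|y|$, equals $-|y|$ when $x=-|y|$, and equals $y$ otherwise.

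**Lemma 2.** *Voter $i^\star$ can guarantee an acceptable winner if and only if $\mathrm{val}_0(z_1\oplus\dots\oplus z_p)>0$.*

*Proof.* Fix the nominees. The numbers $|z_k|$ are positive and distinct. Let $k$ attain the largest.

If $z_k>0$, let $i^\star$ vote for $c_k$. Then $c_k$ beats every unacceptable nominee, even one who receives all $q$ opposing votes. If $z_k<0$, let all opponents vote for $c_k$. Then $c_k$ beats every acceptable nominee, even one supported by $i^\star$. So the sign of $z_1\oplus\dots\oplus z_p$ determines whether she can secure the GE.

In the primaries, $i^\star$ keeps a positive value positive by choosing maximising ballots. If the value is negative, fix any strategy of hers. At every history, the opponents can produce a minimising nominee for the ballot that this strategy prescribes. The value then stays negative. ∎

## 4 Tractable Calendars

### 4.1 Fixed Quotas Are Always Easy

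**Proposition 3 (Quotas).** *Given an aligned instance with any calendar, the nominees decided after day $t$, and quotas $\gamma:A\to\mathbb Z$, one can compute*

$$\mathrm{val}_t\,\mathbf 1[\,s_k\le\gamma(c_k)\text{ for all }k\,]$$

*in polynomial time.*

*Proof.* Replacing each decided party by its nominee, we may assume $t=0$. Add one-candidate parties $0$ and $p+1$ with $d(0)=d(p+1)=0$, keeping $M_0=0$ and $M_p=n$.

*Subproblems.* Call a pair $i<j$ a *gap* if every party strictly between them votes later than both. For a gap, let $I_{ij}(\alpha,\beta)$ be the indicator of the event

$$M_i\le\alpha,\qquad M_{j-1}\ge\beta,\qquad s_k\le\gamma(c_k)\ \text{ for all } i<k<j.$$

It depends only on $c_i,\dots,c_j$. Apply to it the operators $\Phi_k$ for $i<k<j$, latest first, and call the result $G_{ij}(\alpha,\beta)$. This is a function of $c_i$ and $c_j$. The required answer is $G_{0,p+1}(n,0)$.

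*Recurrence.* If $j=i+1$, then $G_{ij}(\alpha,\beta)=\mathbf 1[\beta\le M_i\le\alpha]$. Otherwise, let $k$ be the earliest party strictly between $i$ and $j$. Then $(i,k)$ and $(k,j)$ are gaps. We claim that

$$G_{ij}(\alpha,\beta)=\Phi_k\ \max_{0\le y\le n}\ G_{ik}(\alpha,y)\cdot G_{kj}\bigl(y+\gamma(c_k),\beta\bigr).\tag{2}$$

Let $L=M_{k-1}$ if $M_i\le\alpha$ and all quotas strictly between $i$ and $k$ are met, and let $L=-\infty$ otherwise. Let $R=-M_k$ if $M_{j-1}\ge\beta$ and all quotas strictly between $k$ and $j$ are met, and let $R=-\infty$ otherwise. By (1),

$$I_{ij}(\alpha,\beta)=\mathbf 1[L+R\ge-\gamma(c_k)].$$

The only nominee shared by $L$ and $R$ is $c_k$. Writing $\mathrm{val}$ for $\mathrm{val}_{d(k)}$, Lemma 1 gives

$$\begin{aligned}\mathrm{val}\,I_{ij}(\alpha,\beta)&=\mathbf 1[\mathrm{val}\,L+\mathrm{val}\,R\ge-\gamma(c_k)]\\&=\max_{0\le y\le n}\mathbf 1[\mathrm{val}\,L\ge y]\cdot\mathbf 1[\mathrm{val}\,R\ge-y-\gamma(c_k)].\end{aligned}$$

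By Lemma 1(1), the two factors are those in (2). Applying $\Phi_k$ proves the claim.

*Running time.* It suffices to consider $\alpha\in\{-1,\dots,n\}$ and $\beta\in\{0,\dots,n\}$, since any other $\alpha$ can be rounded to the nearer endpoint. The table therefore has polynomially many entries, and (2) computes each in polynomial time. ∎

### 4.2 An Algorithm Whose Exponent Is the Width

**Theorem 4 (Upper bound).** *On aligned instances, SeqDS-≥U can be solved*

1. *with $O(p^2\mu^{\omega(d)+4})$ table operations, after $O(X^3)$ preprocessing;*
2. *in time $\mu^{\omega^*}X^{O(1)}$, where $\omega^*$ is the largest $\omega(d,w)$ over the parties $w$ that have an acceptable candidate.*

*Proof.* We may assume that some candidate is acceptable. First compute all functions $M_k$ and sets $S_k(b)$. For a $t$-block $B$, put

$$V_t(B)=\mathrm{val}_t\bigoplus_{k\in B}z_k.$$

By (1), this depends only on the decided nominees in $B$ and the at most two nominees immediately outside $B$. By Lemma 2, we need the sign of $V_0([p])$.

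*Recurrence.* The $p$-blocks are singletons, and $V_p(\{k\})=z_k$. Now let $t<p$ and $d(k)=t+1$.

If $k\notin B$, then $B$ is also a $(t+1)$-block. Party $k$ is not adjacent to $B$, because it is undecided after day $t$. Hence $V_t(B)=V_{t+1}(B)$.

If $k\in B$, then $B$ is the union of at most three $(t+1)$-blocks $B_i$. No party undecided after day $t+1$ influences scores in two of them. By Lemma 1,

$$V_t(B)=\Phi_k\bigoplus_iV_{t+1}(B_i).\tag{3}$$

*First bound.* There are $O(p^2)$ pairs $(t,B)$. Each has a table of at most $\mu^{\omega(d)+2}$ entries, and (3) takes $O(\mu^2)$ operations per entry.

*Second bound.* Tabulate only those blocks in which some party has an acceptable candidate. Each such table has at most $\mu^{\omega^*+2}$ entries.

When (3) needs an entry of another block $B'$, we compute that entry directly. All $z_k$ with $k\in B'$ are negative. So, for a positive integer $\theta$, we have $\bigoplus_{k\in B'}z_k\ge-\theta$ exactly when

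$$s_k\le\left\lfloor\frac{\theta-\tau(c_k)}{m+1}\right\rfloor-q\qquad\text{for all }k\in B'.$$

Give all candidates outside $B'$ the quota $n$. By Lemma 1(1) and Proposition 3, we can test in polynomial time whether the entry is at least $-\theta$. Trying every $\theta\le(m+1)(n+q+1)$ determines it. ∎

**Takeaway.** A season that runs from left to right, outwards from the centre, or inwards from both ends has width at most 2. It is tractable however many parties take part.

## 5 Hard Calendars

We now show that every wide calendar can simulate a quantified formula. Early nominees will encode the variables. Later nominees will pass a number along the line, through inequalities forced by (1). The winner's score will close these inequalities into a cycle.

### 5.1 From Vote Counts to Positions

Identify $A_k$ with $\langle|A_k|\rangle$. Call a function of $(c_k,c_{k+1})$ *lexically monotone* if it is nondecreasing in one of the two lexicographic orders. The party compared first in that order *leads*.

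**Lemma 5 (Realisation).** *Let $M_1,\dots,M_{p-1}$ be lexically monotone functions with values in $\{0,\dots,n\}$, such that $\max M_k\le\min M_{k+1}$ for $1\le k<p-1$. Let $w\in[p]$. In time polynomial in $n+m$, one can construct a spatial electorate with these functions, together with a position for $i^\star$ and a threshold under which exactly the candidates in $A_w$ are acceptable.*

*Proof.* Replace $\mu$ by $\max(\mu,2)$. Put $\rho_1=p$. Put $\rho_{k+1}=\rho_k-1$ if party $k$ leads in $M_k$, and $\rho_{k+1}=\rho_k+1$ otherwise. With $\Lambda=2\mu^{2p}$, place candidate $a$ of party $k$ at $4(k\Lambda+a\mu^{\rho_k})$.

The midpoint of $a\in A_k$ and $b\in A_{k+1}$ is

$$2\bigl((2k+1)\Lambda+a\mu^{\rho_k}+b\mu^{\rho_{k+1}}\bigr).$$

These midpoints are distinct even integers. They are ordered first by $k$, and then lexicographically with the leading party first. The prescribed numbers $M_k(a,b)$ are therefore nondecreasing along them. So we can place $n$ voters at odd integers with exactly $M_k(a,b)$ voters to the left of the corresponding midpoint. No voter is equidistant from two candidates.

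Finally, place $i^\star$ at $4w\Lambda$ and set $U=-2\Lambda$. The candidates of party $w$ are closer to her than $2\Lambda$, and all others are farther. All coordinates have $O(p\log\mu)$ bits. ∎

### 5.2 Embedding a Computation in a Calendar

A *cyclic program* has a state set $\langle D\rangle$ and gates $f_1,\dots,f_\ell$. Gate $i$ has an input $x_i\in\langle N_i\rangle$ and has the form

$$f_i(x,j)=g_i(j)+\pi_i(x,j).$$

There are two kinds of gate.

- In a *test*, $g_i$ is the identity and $\pi_i$ is an arbitrary $\{0,1\}$-valued function.
- In a *switch*, $N_i=1$, $\pi_i=0$, and $g_i:\langle D\rangle\to\{0,\dots,D\}$ is nondecreasing.

Both kinds are nondecreasing in $j$. The program *accepts* $(x_1,\dots,x_\ell)$ if there are states $j_0,\dots,j_\ell\in\langle D\rangle$ with

$$j_i\ge f_i(x_i,j_{i-1})\ \text{ for all }i\in[\ell],\qquad j_\ell\le j_0.$$

If all gates are tests, these inequalities force $j_0=\dots=j_\ell$. Acceptance then means

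$$\exists j\in\langle D\rangle\ \ \forall i\in[\ell]:\quad\pi_i(x_i,j)=0,\tag{4}$$

and the order of the gates is irrelevant.

An *$\ell$-window* of a calendar is a pair $(t,w)$ such that party $w\ge2$ is undecided after day $t$, and its $t$-block contains at least $\ell+3$ decided parties to its right. Name the $\ell+2$ nearest of these $e_{\ell+1}<\dots<e_1<e_0$.

Every calendar of width at least $\ell+4$ has an $\ell$-window. Take a block attaining the width, and let $w$ be the right neighbour of its leftmost decided party.

**Lemma 6 (Embedding).** *Suppose we are given a calendar $d$ with an $\ell$-window $(t,w)$, a cyclic program with $\ell$ gates, and a quantifier for each input. Let $\Psi$ state that the program accepts, with the inputs $x_i$ quantified in increasing order of $d(e_i)$. Put $N=\max_iN_i$. In time polynomial in $p$, $N$ and $D$, one can construct*

1. *a spatial instance with acceptable set $A_w$, and*
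2. *an aligned instance with acceptable set $A_{w-1}$,*

*each of which is a yes-instance if and only if $\Psi$ is true. Both have calendar $d$, one opponent, party sizes at most $\max(N,D)$, and $O(pND^2)$ voters.*

*Proof.* We first construct the spatial instance.

*Parties.* Put gate $f_i$ at party $e_i$ for $i\in[\ell]$, and put identity switches at $e_0$ and $e_{\ell+1}$. We call these parties *gates* as well. Their candidates are their possible inputs. We write $f^k=g^k+\pi^k$ for the gate at party $k$.

Let $r=e_0+1$. The block contains a decided party beyond $e_0$, so $r$ is undecided and $r<p$. Call the undecided parties in $\{w,\dots,r\}$ *relays*, and give each the candidate set $\langle D\rangle$. Both neighbours of every gate are relays. Every party outside $\{w,\dots,r\}$ has one candidate.

*Electorate.* Put $E=DN$, $H=2E(D+1)$ and $T=H+D-1$. For $w-1\le k\le r$, define

$$h_k=\begin{cases}(E+1)c_w&k=w-1,\\ Ec_k&k\text{ and }k+1\text{ are relays},\\ Ec_k+Dc_{k+1}&k+1\text{ is a gate},\\ E\,g^k(c_{k+1})+D\bigl(c_k+\pi^k(c_k,c_{k+1})\bigr)&k\text{ is a gate},\\ (E-1)c_r&k=r.\end{cases}$$

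All values lie between $0$ and $E(D+1)=H/2$.

Each $h_k$ is lexically monotone, with $k$ leading if $k$ is a relay and $k+1$ leading otherwise. In the third case this holds because $Dc_{k+1}\le E-D$. For a test in the fourth case, the term $D(c_k+\pi^k)$ is nondecreasing in $c_k$ and lies in $[0,E]$. In all remaining cases, $h_k$ is a nondecreasing function of the leading nominee alone.

For $w\le k\le r$, define the constants

$$\lambda_k=\begin{cases}T&k\in\{w,r\},\\ H&k\text{ is a gate},\\ H-E+D&k-1\text{ and }k\text{ are relays},\\ H/2&k-1\text{ is a gate and }k<r.\end{cases}$$

Put $n=H/2+\sum_{k=w}^r\lambda_k$, and

$$M_k=h_k+\sum_{i=w}^k\lambda_i\qquad(w-1\le k\le r).$$

Let $M_k=0$ for $k<w-1$, and $M_k=n$ for $k>r$. Every $\lambda_k$ is at least $H/2$, so Lemma 5 applies. It supplies the electorate and makes $A_w$ the acceptable set.

*Tally.* By (1), $s_k=\lambda_k+h_k-h_{k-1}$ for $w\le k\le r$. The two outermost gates are identity switches with the single candidate $0$. Therefore

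$$s_w=T-c_w\in[H,H+D-1],\qquad s_r=T-c_r.$$

We compare every other score with $s_w$.

- *Party $r$.* We have $s_r\le s_w$ exactly when $c_w\le c_r$.
- *A gate $k$.* Here $s_k=H+E\bigl(g^k(c_{k+1})-c_{k-1}\bigr)+D\pi$, where $\pi=\pi^k(c_k,c_{k+1})$. If $c_{k-1}\ge f^k(c_k,c_{k+1})$, then $s_k\le H-E\pi+D\pi\le H$. Otherwise $s_k\ge H+E(1-\pi)+D\pi\ge H+D$.
- *A relay $k$ whose left neighbour is a relay.* Here $s_k=H-E+D+E(c_k-c_{k-1})+\eta$, with $0\le\eta\le E-D$. This is at most $H$ if $c_{k-1}\ge c_k$, and at least $H+D$ otherwise.
- *Any other party.* A relay $k<r$ whose left neighbour is a gate has $s_k\le H/2+h_k\le H$. Parties outside $\{w,\dots,r\}$ score at most $H/2$.

Thus $s_w$ is a maximum score if and only if

$$\begin{aligned}&c_{k-1}\ge f^k(c_k,c_{k+1})&&\text{for every gate }k,\\&c_{k-1}\ge c_k&&\text{for all adjacent relays }k-1,k,\\&c_w\le c_r.\end{aligned}\tag{5}$$

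*Acceptance.* Fix the gate nominees $x_i=c_{e_i}$. We claim that the relay nominees can be chosen to satisfy (5) if and only if the program accepts.

Suppose (5) holds. For $0\le i\le\ell$, let $j_i$ be the nominee of party $e_i-1$. For $i\ge1$, the nominee of $e_i+1$ is at least $j_{i-1}$. Since $f_i$ is nondecreasing in the state, $j_i\ge f_i(x_i,j_{i-1})$. Passing through the two identity switches gives $j_\ell\le c_w\le c_r\le j_0$. So the program accepts.

Conversely, take an accepting sequence. For $0\le i\le\ell$, give the value $j_i$ to all relays between $e_{i+1}$ and $e_i$. Give $j_0$ to $r$, and $j_\ell$ to the relays left of $e_{\ell+1}$. Then (5) holds.

*Control.* Environment voters abstain in all primaries. Only the opponent may vote in the primary of a universally quantified gate. Only $i^\star$ may vote in the other primaries. Ties favour $A_w$ over all other candidates.

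Since $q=1$, we have $\bigoplus_kz_k>0$ exactly when $s_w$ is a maximum score. Every gate is decided by day $t$, and $i^\star$ chooses every relay nominee afterwards. By Lemma 2, she can guarantee an acceptable winner exactly when $\Psi$ is true. This proves (1).

*The aligned variant.* We have $M_{w-2}=0$, $M_{w-1}<T$ and $M_w=T+Ec_w$. So the leftmost $T$ voters always support party $w-1$ or party $w$, and no other environment voter ever supports $w-1$.

Replace these voters by new voters $v\in[T]$. Each ranks $A_{w-1}\cup A_w$ first, then parties $w+1,\dots,p$, then parties $w-2,\dots,1$. Voter $v$ prefers $a\in A_w$ to the sole candidate of party $w-1$ exactly when $a>T-v$.

Such a ranking is aligned. Its axis lists the candidates of parties up to $w-1$ in increasing order of preference, and then the others in decreasing order.

Now $M_{w-1}=T-c_w$, and every other $M_k$ is unchanged. Hence $s_{w-1}=T-c_w$ and $s_w=(E+1)c_w$, so these two parties have exchanged scores. Make the candidate of party $w-1$ the only acceptable one, and let her win all ties. The same argument then proves (2). ∎

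### 5.3 The Classification

When we restrict the problem to a class of calendars, membership in the class is a promise on the input.

**Theorem 7 (Calendar dichotomy).** *Let $\mathcal C$ be a recursively enumerable class of calendars. The following hold for SeqDS-≥U with calendars from $\mathcal C$, both on aligned and on spatial instances.*

1. *If $\mathcal C$ has bounded width, the problem is solvable in polynomial time.*
2. *If $\mathcal C$ has unbounded width, it is not, unless FPT = W[2].*
3. *If a member of $\mathcal C$ of width at least $\ell$ can be constructed in time polynomial in $\ell$, the problem is PSPACE-complete.*

*The lower bounds hold with a single opponent.*

*Proof.* Part (1) follows from Theorem 4.

*Unbounded width (from Dominating Set).* Take a graph on $\langle N\rangle$ and a parameter $\ell$. Enumerate $\mathcal C$ until a calendar of width at least $\ell+4$ appears. The time taken and the size of this calendar are computable functions of $\ell$.

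Use $\ell$ tests with $D=N_i=N$. Let $\pi_i(x,j)=1$ exactly when vertex $j$ equals or is adjacent to vertex $x$. Quantify all inputs universally. By (4), $\Psi$ says that every choice of $\ell$ vertices leaves some vertex undominated. By Lemma 6(1), a polynomial-time algorithm would therefore solve Dominating Set in time $f(\ell)N^{O(1)}$.

*Membership in PSPACE.* The value in Lemma 2 can be evaluated depth-first in polynomial space.

*PSPACE-hardness (from QBF).* Deciding a prenex quantified Boolean formula with a DNF matrix is PSPACE-complete, by [16] and complementation. Suppose the formula has $\ell$ variables and $D$ terms. Construct a calendar in $\mathcal C$ of width at least $\ell+4$.

Use one test with inputs $\{0,1\}$ for each variable. Let $\pi_i(x,j)=1$ exactly when giving that variable the value $x$ falsifies a literal of term $j$. Then (4) says that the matrix is true. The order of the tests is irrelevant, so we may assign the variables to $e_1,\dots,e_\ell$ in such a way that their dates follow the quantifier prefix. Lemma 6(1) completes the reduction. ∎

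The width also determines the complexity of each individual calendar, up to a constant in the exponent.

**Theorem 8 (The exponent of a calendar).** *Fix a calendar of width $\omega\ge7$. Its aligned instances can be solved in time $O(X^{\omega+4})$ on a RAM. Under SETH, its spatial instances cannot be solved in time $O(X^{\omega-4-\varepsilon})$ for any $\varepsilon>0$.*

*Proof.* The upper bound is Theorem 4(1).

For the lower bound, we may assume $\varepsilon<1$. Put $\ell=\omega-4\ge3$. Take a $k$-CNF formula with $\nu$ variables and $D=O(\nu^k)$ clauses. Split the variables into $\ell$ groups, each with at most $N=2^{\lceil\nu/\ell\rceil}$ assignments.

The inputs of test $i$ are the assignments to group $i$. Let $\pi_i(x,j)=1$ exactly when $x$ satisfies clause $j$, and quantify all inputs universally. By (4), $\Psi$ says that the formula is unsatisfiable.

Lemma 6(1) gives an instance with $X=O(ND^2)$. Its tables and rankings can be written down in time $N^2\nu^{O(1)}$. The supposed algorithm would thus decide satisfiability in time

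$$\bigl(2^{2\nu/\ell}+2^{(1-\varepsilon/\ell)\nu}\bigr)\nu^{O(1)}.$$

The saving in the exponent does not depend on $k$, which contradicts SETH. ∎

### 5.4 Voters Loyal to One Party

Call $i^\star$ *loyal to $w$* if her acceptable set is $A_w$. Her problem can be easy even when the calendar as a whole is wide.

**Theorem 9 (Dichotomy for a loyal voter).** *Let $\mathcal C$ be a recursively enumerable class of pairs $(d,w)$, where $d$ is a calendar and $w$ is neither its leftmost nor its rightmost party. Consider aligned instances with calendar $d$ in which $i^\star$ is loyal to $w$, for $(d,w)\in\mathcal C$. All three parts of Theorem 7 hold for these instances, with $\omega(d,w)$ in place of the width.*

*Proof.* The algorithm is Theorem 4(2).

For hardness, suppose $\omega(d,w)\ge2\ell+7$. After some day $t$, the block of $w$ contains at least $\ell+3$ decided parties on one side of $w$. Reflecting the line if necessary, assume that this is the right side. We still have $w\ge2$.

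If $w$ is undecided after day $t$, then $(t,w)$ is an $\ell$-window, and we apply Lemma 6(1). If $w$ is decided, then $w+1$ lies in the same block and is therefore undecided. In that case $(t,w+1)$ is an $\ell$-window, and we apply Lemma 6(2).

In both cases the acceptable set is $A_w$, and the reductions of Theorem 7 go through. ∎

**Corollary 10 (One date matters).** *On aligned instances, the problem of a voter loyal to $w$ is polynomial whenever $w$ and its neighbours hold the first primaries. In particular, it is polynomial for $w=2$ under the orders*

$$1,\,3,\,2,\,5,\,7,\dots,p,\,4,\,6,\dots,p-1\qquad(p\text{ odd}).$$

*If party 2 is moved to the last day of these orders, her problem becomes PSPACE-complete, even on spatial instances.*

*Proof.* Once $w$ and its neighbours are decided, $\{w\}$ is a block. So in the first case $\omega(d,w)\le2$, and Theorem 4(2) applies.

After the postponement, with $p=2\ell+7$, the pair $((p+1)/2,\,2)$ is an $\ell$-window. The QBF reduction of Theorem 7 applies to it. ∎

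### 5.5 Typical Calendars and Small Parties

**Corollary 11 (Almost every calendar is wide).** *Let $s=\lfloor p^{1/3}\rfloor$. All but a fraction $p^{-1/3}$ of the calendars on $p$ parties satisfy $\omega(d,w)\ge s$ for every $w$. Given such a calendar and a quantified DNF formula with at most $s-4$ variables, an equivalent spatial instance with that calendar can be built in polynomial time.*

*Proof.* In a uniformly random calendar, the probability that two adjacent parties both vote in the first $s$ days is at most

$$(p-1)\cdot\frac{s(s-1)}{p(p-1)}\le p^{-1/3}.$$

If no such pair exists, the whole line is one $s$-block with $s$ decided parties. The second claim follows from the QBF reduction of Theorem 7. ∎

So far, the relay parties have grown with the formula. If the calendar is part of the input, this can be avoided. We use the following result. The *constraint graph* of a CNF formula joins two variables when they occur in a common clause.

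> **Theorem (Atserias and Oliva [1]).** There is a constant $\kappa$ such that deciding prenex quantified Boolean formulas with a CNF matrix whose constraint graph has pathwidth at most $\kappa$ is PSPACE-complete.

**Theorem 12 (Bounded party size).** *There is a constant $\mu_0$ such that SeqDS-≥U is PSPACE-complete on spatial instances with one opponent and at most $\mu_0$ candidates per party, when the calendar is part of the input.*

*Proof.* Membership is as in Theorem 7. For hardness, take a formula as in the cited theorem, with $\nu\ge1$ variables and no empty clause. Compute a path decomposition of width at most $\kappa$ in polynomial time [2]. Number the variables $x_1,\dots,x_\nu$ in the order of their first bags.

*An automaton for the matrix.* Read the variables in this order. Before reading $x_i$, store the values of the earlier variables in the first bag of $x_i$, and one bit recording whether a clause has failed.

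Every earlier variable that shares a clause with $x_i$, or lies in the first bag of $x_{i+1}$, lies in the first bag of $x_i$. We can therefore check the clauses whose last variable is $x_i$ and update the memory.

With $Q=2^{\kappa+1}$, this gives transition maps $\delta_i:\langle Q\rangle\times\{0,1\}\to\langle Q\rangle$, an initial state $0$, and a set $F$ of final states. The run ends in $F$ exactly when the matrix is true.

*Local terms.* Append universally quantified variables $y_0,\dots,y_\nu\in\langle Q\rangle$ to the prefix. Replace the matrix by the disjunction of the terms

$$[y_0\ne0],\qquad[y_\nu\in F],\qquad[y_{i-1}=a\ \wedge\ x_i=b\ \wedge\ y_i\ne\delta_i(a,b)],$$

over all $i\in[\nu]$, $a\in\langle Q\rangle$ and $b\in\{0,1\}$. Every sequence $y$ other than the true run satisfies some term. The true run satisfies a term exactly when it ends in $F$. So the truth value of the formula is unchanged.

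In the order $y_0,x_1,y_1,\dots,x_\nu,y_\nu$, each term is a conjunction of one-variable conditions on consecutive variables. Give a three-variable term the colour $(a,b,i\bmod2)$, and give the two remaining terms one further colour. Terms of the same colour have no variable in common. Number the colours by $\chi\in\langle4Q+1\rangle$.

*The program.* Colour $\chi$ has three states: *found* $=3\chi$, *open* $=3\chi+1$ and *failed* $=3\chi+2$. Thus $D=12Q+3$. The gates are as follows.

1. An initial switch sends all three states of each colour to that colour's open state.
2. Each variable, in the order above, has a test followed by a switch.
   - The test sends the open state of colour $\chi$ to its failed state if the variable belongs to a term of colour $\chi$ and its value violates that term's condition. It changes nothing else.
   - For each colour with a term ending at this variable, the switch sends open to found and failed to open. It changes nothing else.
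3. A final switch fixes each state $3\chi$, and sends $3\chi+1$ and $3\chi+2$ to $3\chi+3$.

All these switches are nondecreasing. Since every gate is nondecreasing in the state, the program accepts exactly when the run $j_i=f_i(\cdot,j_{i-1})$ from some $j_0$ ends at a value at most $j_0$.

A run that starts in colour $\chi$ checks the terms of that colour one after another. It ends at $3\chi\le j_0$ if one of them is true, and at $3\chi+3>j_0$ otherwise. So the program accepts exactly when the new matrix is true.

*The calendar.* Let $\ell$ be the number of gates, and put $p=2\ell+7$. Schedule all odd parties before all even parties. Then $((p+1)/2,\,2)$ is an $\ell$-window. Order the odd parties so that the dates of the tests follow the quantifier prefix. Lemma 6(1) gives an equivalent spatial instance with party sizes at most $\mu_0=12Q+3$. ∎

**Summary.** A calendar is hard when many nominees are fixed in one block before the parties between them have voted. Beyond the few used at the ends of the construction, each such nominee can serve as a quantified variable, and each raises the exponent of the running time by one under SETH.

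## 6 Conclusion

For aligned electorates and cost-free voting, we have classified the primary calendars on which a voter can efficiently decide whether she can guarantee an acceptable winner. The number of stages does not settle the matter. Arbitrarily long seasons can be easy, although a typical long season is hard in the worst case. Small width gives a polynomial-time algorithm, and under standard hypotheses no other property of the calendar does.

The resulting protection can also be uneven. Under the first family of orders in Corollary 10, a voter loyal to party 2 has a polynomial-time algorithm. By Theorem 9, a voter loyal to party 4 faces a PSPACE-complete problem on the same calendars.

## 7 Future Work

**Loyal voters with a common axis.** Theorem 7 holds for both aligned and spatial instances. Theorem 9 is proved only for aligned instances, because Lemma 6(2) need not preserve a common axis. We have not determined the corresponding boundary for spatial instances, or for a voter loyal to an outermost party.

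**Very small parties.** The constant in Theorem 12 is inherited from [1] and has not been optimised. We do not know the complexity when each party has two candidates.

**Participation costs.** Suppose the costs of $i^\star$ total $K$ and no candidate's utility lies in $[U,U+K)$. Then costs do not affect the answer, and Theorem 4 still applies. Larger costs create a budget shared between blocks, which Lemma 1 does not separate. It is open whether such a budget can make calendars of bounded width hard.
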